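\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Obs}{\mathcal{O}}
\newcommand{\Rew}{\mathcal{R}}
\DeclareMathOperator{\hits}{hits}
\DeclareMathOperator{\misses}{misses}
\DeclareMathOperator{\runtime}{time}

\title{An Invariance Theorem for AIXI in Black-Box Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{LH15} showed that AIXI's behavior depends drastically on
the universal Turing machine (UTM), and concluded that
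none of its optimality properties is both nontrivial and objective.
We prove such a property for black-box search,
where actions are natural numbers and the outcome of an action
does not depend on which other actions have been tried.
Suppose that AIXI either has horizon one,
or discounts geometrically and observes only rewards.
Then for every UTM it finds a reward within a constant factor of
the steps needed by any deterministic algorithm,
even one that may spend steps on questions to a halting oracle.
The factor is independent of the black box, which need not be computable.
In deterministic black boxes AIXI also matches the algorithm's total reward,
up to a constant slowdown.
For horizon one and finitely many observations,
one universal prior meets our bound on every black box.
Hence there is a worst prior, whereas no limit-computable AIXI is best.
With a positive discount factor and infinitely many observations,
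the theorem fails for some priors.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Algorithmic information theory tolerates
an arbitrary reference machine because it has invariance theorems.
Another universal Turing machine (UTM) shifts Kolmogorov complexity and
the error bounds of Solomonoff induction by an additive constant~\citep{LV08}.
It changes the running time of universal search
by a constant factor~\citep{Levin73}.
These constants do not depend on the object being compressed,
predicted, or searched for.

The reinforcement learning agent AIXI~\citep{Hutter00,Hutter05}
has appeared to be an exception.
It is not asymptotically optimal~\citep{Orseau13}.
\citet{LH15} proved that its Pareto optimality is vacuous and that
its maximal intelligence is relative to the UTM.
Their main tool, the \emph{dogmatic prior},
ties AIXI to any given computable policy
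while the value of that policy stays above a threshold.
They concluded that AIXI can have no invariance theorem.
Asymptotic guarantees have been obtained by changing the agent,
for instance by adding exploration or sampling from
the posterior~\citep{Lattimore13,LLOH16,KL26}.

The dogmatic prior leaves one situation open.
In a hard problem the agent goes without reward for a long time,
and a dogma that does not pay loses its hold.
How much damage can a bad prior do then?
Can it turn a problem that takes $n$ trials into one that takes $2^n$?

We answer this question for \emph{black boxes}:
environments in which each action is a separate trial,
such as a guess, an experiment, or a complete program or plan.
They include stochastic bandits and query learning.
Call AIXI \emph{myopic} if it has horizon one, and
\emph{blind} if it discounts geometrically and observes only rewards.
Our main result (Theorem~\ref{thm:invariance}) says that in either case,
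for every UTM and every deterministic algorithm $A$,
there is a constant $C$ such that
\[
\text{AIXI's time to the first reward}
~\leq~ C \cdot (\text{$A$'s time to the first reward})
\]
in every black box.
In deterministic black boxes,
AIXI earns in $Cn$ steps at least what $A$ earns in $n$ steps.
The algorithm may consult a halting oracle at one step per question.
It follows that every such AIXI is exponentially faster than
every computable policy on some problems (Corollary~\ref{cor:omega}).
It also follows that on nested computable families of finite problems,
AIXI's worst-case time is the optimal one up to a constant factor,
and thus independent of the UTM (Corollary~\ref{cor:minimax}).

The closest earlier results are the following.
\citet[Sec.~7]{Hutter00} proposed AIXI for black-box optimization.
\citet[Sec.~6.2.2]{Hutter05} bounded the errors of myopic AIXI
in sequence prediction by the inverse prior weight of the true sequence.
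Arguments of that kind pay for a description of the environment,
whereas ours pays only for a description of the competing algorithm.
\citet{ELH14} showed that optimization time,
averaged over the universal distribution,
is linear in the size of the domain for every optimizer.
This is compatible with our theorem, which compares agents on each instance.
On the technical side, \citet{LHG11} studied how Solomonoff induction predicts
a computable pattern among arbitrary other data;
for us the pattern is the absence of reward.
Their convergence theorem has no rate, and the natural series
behind it can diverge~\citep{AK14}.
We therefore use a different device, an auction in which
AIXI's own choices reveal how much reward it expects.

The auction is presented in Section~\ref{sec:steering} and
the invariance theorem in Section~\ref{sec:invariance}.
Section~\ref{sec:worst} shows, for myopic AIXI with finitely many observations,
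that the theorem is the strongest machine-independent bound
on the time to the first reward.
Section~\ref{sec:planning} shows that
the hypothesis `myopic or blind' cannot be dropped,
and gives a weaker bound that holds without it.
Section~\ref{sec:discussion} returns to natural UTMs and notions of optimality.
Appendix~\ref{app:notation} collects the notation.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries and Notation}

Actions are natural numbers, which may encode any finite object.
This differs from \citet{LH15}, who fix a finite action set;
we need problems of unbounded size (but see Remark~\ref{rem:finite}).
The observation set $\Obs$ is $\N$ or a nonempty initial segment of $\N$.
The reward set $\Rew \subseteq \mathbb{Q} \cap [0,1]$ is finite and
contains $0$ and $1$; its least positive element is $r_{\min}$.
A \emph{percept} is a pair $e \in \E := \Obs \times \Rew$ with reward $r(e)$.
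We write $e^0 := (0,0)$ and $e^1 := (0,1)$.

A \emph{history} $h$ is a finite sequence of action-percept pairs,
$|h|$ is their number, and $\epsilon$ is the empty history.
A history is \emph{unrewarded} iff all its rewards are $0$.
A \emph{policy} maps histories to actions.
A history is \emph{consistent} with a policy iff
all its actions are the ones the policy chooses.

An \emph{environment} is a lower semicomputable function $\nu \geq 0$
on histories with $\nu(\epsilon) \leq 1$ and
$\sum_e \nu(hae) \leq \nu(h)$ for all $h$ and $a$.
A \emph{universal mixture} is a sum $\xi = \sum_i w_i \nu_i$
over the standard effective enumeration of all environments,
where $i \mapsto w_i > 0$ is lower semicomputable and $\sum_i w_i \leq 1$.
Each UTM yields such a mixture; see \citet[Sec.~2]{LH15} and \citet{WSH11}.
We use two immediate facts.
First, if $\rho$ is an environment and $q, q' > 0$ are rationals with
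$q + q' \leq 1$, then $q\xi + q'\rho$ is a universal mixture.
Second, if the environments $\rho_1, \rho_2, \ldots$ are
uniformly lower semicomputable, then $\sum_j \rho_j / (2j^2)$ is an environment,
so for some $\delta > 0$
\begin{equation}\label{eq:dominance}
\xi ~\geq~ \delta j^{-2} \rho_j \quad\text{for all } j.
\end{equation}

Fix a rational discount factor $\gamma \in [0,1)$.
It is convenient not to divide values by $\nu(h)$. Define
\[
W_\nu(ha) := \sup_\pi\; (1-\gamma) \sum_{k \geq 1} \gamma^{k-1} \sum_g r(g)\, \nu(g),
\qquad W_\nu(h) := \sup_a W_\nu(ha).
\]
Here $g$ ranges over the histories of length $|h| + k$ that begin with $ha$ and
then follow $\pi$, and $r(g)$ is the last reward of $g$.
The function $W_\nu$ is lower semicomputable uniformly in $\nu$,
it satisfies $W_\nu(h) \leq \nu(h)$, and
\begin{equation}\label{eq:bellman}
W_\nu(ha) = \sum_e \big( (1-\gamma) r(e) \nu(hae) + \gamma W_\nu(hae) \big).
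\end{equation}
\emph{AIXI} is any policy that at each $h$ takes an action maximizing $W_\xi(ha)$.
Such an action exists (Lemma~\ref{lem:existence} in Appendix~\ref{app:additional}).
Our results hold for every way of breaking ties.
AIXI is \emph{myopic} iff $\gamma = 0$ and \emph{blind} iff $\Obs = \{0\}$.

We abbreviate $W := W_\xi$, and write
$m(ha) := \sum_{e:\, r(e) > 0} \xi(hae)$
for the mass that $\xi$ puts on an immediate reward.
If $\gamma = 0$, then $\xi(hae^1) \leq W(ha) \leq m(ha)$.

\begin{definition}[Black Box]
A \emph{black box} is an arbitrary function
$f : \N \times \{1, 2, \ldots\} \to \E$.
When action $a$ is taken for the $i$-th time, the percept is $f(a,i)$.
The box is \emph{deterministic} iff $f(a,i) = f(a)$ does not depend on $i$.
The \emph{needle} $f_x$ is the deterministic box with $f_x(x) = e^1$ and
$f_x(a) = e^0$ for $a \neq x$.
\end{definition}

A stochastic bandit is a black box whose entries are drawn at random in advance.

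\begin{definition}[Oracle Algorithm]
An \emph{oracle algorithm} is a deterministic program
that can make two kinds of \emph{calls}.
It can take an action and read the percept,
or it can ask whether a given program halts and read the correct answer.
Each call counts as one step.
The internal computation between calls is free and need not terminate.
\end{definition}

For a policy or oracle algorithm $A$ in a box $f$,
let $\tau_A(f) \leq \infty$ be the step at which
it first receives a positive reward,
and let $R_A(f,n)$ be its total reward in the first $n$ steps.
For AIXI with the mixture $\xi$ we write $\tau_\xi$ and $R_\xi$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Steering an Unrewarded AIXI}
\label{sec:steering}

The dogmatic prior controls AIXI by giving one environment a very large weight.
We have to work with whatever weights we are given.
In this section we show that an environment of tiny weight
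can still control a constant share of AIXI's actions until the first reward.

\subsection{Two Ways of Building Environments}

A \emph{promise scheme} is a lower semicomputable function $\ell(ha) \geq 0$,
defined for unrewarded $h$, such that for every policy $\pi$
\[
\sum_{h \text{ unrewarded, consistent with } \pi} \ell(h\pi(h)) ~\leq~ 1.
\]
Thus a promise costs something only if the action is taken.
For example, $m$ is a promise scheme,
because histories that end with their first reward form a prefix-free set.

\begin{lemma}[Promises]\label{lem:promises}
From a promise scheme $\ell$ we can effectively obtain an environment $\rho$
with $\rho(hae^1) = \ell(ha)$ for all unrewarded $h$,
and $\rho = 0$ on all other histories that contain a positive reward.
\end{lemma}
\begin{proof}
For unrewarded $h$ let $\rho(h) := \sup_\pi \sum_g \ell(g\pi(g))$,
where $g$ ranges over $h$ and its unrewarded extensions that follow $\pi$ after $h$.
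This is a supremum of finite sums of values of $\ell$, hence lower semicomputable,
and $\rho(\epsilon) \leq 1$.
A policy can be chosen independently after different percepts, so
$\rho(h) \geq \ell(ha) + \sum_{e:\, r(e) = 0} \rho(hae)$.
\end{proof}

The next lemma is a variant of the usual trimming procedure
for semimeasures~\citep[Sec.~4.5]{LV08}.
It lets us check the semimeasure inequality along a single history.
For a function $F$ on histories, call $h$ \emph{$F$-balanced} iff
$\sum_e F(gae) \leq F(g)$ for every history $g$ and action $a$
such that $h$ begins with $ga$.

\begin{lemma}[Trimming]\label{lem:trimming}
Let $F \geq 0$ be finite and lower semicomputable with $F(\epsilon) \leq 1$.
From $F$ we can effectively obtain an environment $\rho$ with
$\rho(h) \geq F(h)/2$ for all $F$-balanced $h$.
\end{lemma}
\begin{proof}
Let $G(h) := \frac12 (1 + 2^{-|h|}) F(h)$, and let $G_s \uparrow G$ be
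computable nonnegative rational approximations with finite support.
Put $\rho_0 := 0$ and $\rho_s(\epsilon) := G_s(\epsilon)$ for $s \geq 1$,
and proceed by increasing length.
If $\sum_e G_s(hae) \leq \rho_s(h)$, put $\rho_s(hae) := G_s(hae)$ for all $e$.
Otherwise put $\rho_s(hae) := \rho_{s-1}(hae)$ for all $e$.
By induction $\rho_{s-1} \leq \rho_s \leq G_s$ and
$\sum_e \rho_s(hae) \leq \rho_s(h)$, so $\rho := \lim_s \rho_s$ is an environment.

Suppose $\rho(h) = G(h)$ and $\sum_e F(hae) \leq F(h)$.
If $F(h) > 0$, then $\sum_e G(hae) < G(h)$,
so the test succeeds for all large $s$ and $\rho(hae) = G(hae)$.
If $F(h) = 0$, both sides of this equation vanish.
Hence $\rho = G \geq F/2$ on all balanced histories.
\end{proof}

\subsection{The Auction}

\begin{definition}[Requests]
A \emph{request system} is a decidable relation `$a$ is requested at $h$'.
A history is \emph{open} iff some action is requested at it.
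Taking $a$ at $h$ is a \emph{hit} iff $a$ is requested at $h$,
and a \emph{miss} iff $h$ is open and $a$ is not requested at $h$.
\end{definition}

The number $\hits(h)$ of hits in $h$ is computable.
Openness is only recursively enumerable,
so the number $\misses(h)$ is lower semicomputable.

\begin{theorem}[Auction]\label{thm:auction}
Let AIXI be myopic or blind, with any universal mixture.
Let $S_1, S_2, \ldots$ be uniformly decidable request systems.
For all sufficiently large $j$,
every unrewarded history $h$ consistent with AIXI satisfies, with respect to $S_j$,
\[
\misses(h) ~\leq~ j^4 \big( \hits(h) + 1 \big).
\]
\end{theorem}

The idea is to offer a reward for the requested actions,
to halve the offer after a hit, and to raise it slightly after a miss.
Raising the offer needs funding, and AIXI supplies it.
If AIXI declines an offer,
then $\xi$ predicts at least as much reward for another action.
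When that reward does not come,
$\xi$ loses probability that our environment never staked.

\begin{proof}
Let $\eta := j^{-3}$.
We find $\delta \in (0,1]$, independent of $j$, such that
with $\delta_j := \delta j^{-2}$ and for all large $j$,
\begin{equation}\label{eq:auction}
(1+\eta)^{\misses(h)} ~\leq~ 2^{\hits(h)+1} / \delta_j.
\end{equation}
Since $\log_2(1+\eta) \geq \eta$, this gives
$\misses(h) \leq j^3 (\hits(h) + 1 + \log_2(j^2/\delta))$, and the theorem follows.

\emph{Myopic case.}
For unrewarded $h$ define the offer $x(h)$ and the capital $z(h)$ by
\[
x(h) := \tfrac14 (1+\eta)^{\misses(h)} 2^{-\hits(h)},
\qquad z(h) := \tfrac12 + 2x(h).
\]
For unrewarded $h$ put $F(h) := z(h)\xi(h)$,
and $F(hae^1) := x(h)\xi(h)$ if $a$ is requested at $h$.
Put $F := 0$ elsewhere.
Then $F(\epsilon) \leq 1$, and $F$ is lower semicomputable uniformly in $j$.
By Lemma~\ref{lem:trimming} and \eqref{eq:dominance},
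there is a $\delta$ such that $\xi \geq \delta_j F$ on all $F$-balanced histories.
Let $j$ be so large that $\eta \leq \delta_j / 4$.

We claim that every unrewarded history consistent with AIXI is balanced.
Suppose that $h$ is unrewarded and balanced, and write $x = x(h)$ and $z = z(h)$.
For any requested action $a$,
\[
\sum_e F(hae) ~\leq~ (\tfrac12 + x)\xi(h) + x\xi(h) ~=~ F(h).
\]
If $h$ is not open, the offer does not change, and
again $\sum_e F(hae) \leq F(h)$.
It remains to treat the case that AIXI's action $a$ is a miss.
Let $a'$ be requested at $h$. We have just seen that $ha'e^1$ is balanced, so
\[
m(ha) ~\geq~ W(ha) ~\geq~ W(ha') ~\geq~ \xi(ha'e^1) ~\geq~ \delta_j x \xi(h).
\]
Since $z \geq \frac12$,
\[
\sum_e F(hae)
\leq (z + 2\eta x)(1 - \delta_j x)\xi(h)
\leq (z + 2\eta x - \tfrac12 \delta_j x)\xi(h)
\leq F(h).
\]
This proves the claim by induction.
Therefore $\xi(h) \geq \delta_j F(h) \geq 2\delta_j x(h) \xi(h)$,
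and dividing by $\xi(h) > 0$ gives \eqref{eq:auction}.

\emph{Blind case.}
Now AIXI may decline an offer in favor of a later reward,
so we raise the offer only once that reward has failed to arrive.
All percepts in an unrewarded history equal $e^0$.
Define a reserve by $y(\epsilon) := 1$ and
\[
y(hae^0) := m(ha) +
\begin{cases}
y(h)/2 & \text{if $a$ is requested at $h$,} \\
y(h)   & \text{otherwise.}
\end{cases}
\]
Along any unrewarded history the values of $m$ sum to at most $1$,
so the withdrawals $y(h)/2$ sum to at most $2$.
Hence $\ell(ha) := y(h)/4$ for requested $a$, and $\ell := 0$ otherwise,
is a promise scheme.
By Lemma~\ref{lem:promises}, \eqref{eq:dominance}, and \eqref{eq:bellman},
there is a $\delta$ such that $W(h) \geq \delta_j y(h)$ for all open unrewarded $h$.

For $t \geq 0$ let $h_t$ be the unique unrewarded history of length $t$
consistent with AIXI.
Let $y_t := y(h_t)$, and $m_t := m(h_t a)$ for AIXI's action $a$.
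By \eqref{eq:bellman}, $W(h_t) \leq m_t + \gamma W(h_{t+1})$,
so $W(h_t) \leq \sum_{k \geq 0} \gamma^k m_{t+k}$.
For large $j$,
\[
\sum_{k \geq 0} \gamma^k \big( (1+\eta)^{k+1} - 1 \big)
= \frac{\eta}{(1-\gamma)(1-\gamma-\gamma\eta)} < \delta_j.
\]
Thus for each open $h_t$ there is a $k(t) \geq 0$ with
\begin{equation}\label{eq:refill}
y_t + m_{t+k(t)} ~\geq~ (1+\eta)^{k(t)+1} y_t.
\end{equation}
The sequence $Y_t := 2^{\hits(h_t)} y_t$ starts at $1$ and satisfies
$Y_{t+1} = Y_t + 2^{\hits(h_{t+1})} m_t$.
So it is nondecreasing, and \eqref{eq:refill} gives
$Y_{t+k(t)+1} \geq (1+\eta)^{k(t)+1} Y_t$.

Let $h = h_n$ contain a miss; otherwise \eqref{eq:auction} is trivial.
Cover the times $t < n$ at which AIXI misses by disjoint intervals $[t, t+k(t)]$,
always starting at the earliest miss not yet covered.
Let $s$ be the start of the last interval. Then
\[
(1+\eta)^{\misses(h)}
\leq (1+\eta)^{k(s)+1} Y_s
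\leq 2^{\hits(h)} \big( y_s + m_{s+k(s)} \big)
\leq 2^{\hits(h)+1},
\]
because $y_s \leq 1 + \sum_{t<s} m_t$ and $\sum_t m_t \leq 1$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Invariance Theorem}
\label{sec:invariance}

\begin{theorem}[Invariance]\label{thm:invariance}
Let AIXI be myopic or blind.
For every universal mixture $\xi$ and every oracle algorithm $A$
there is a $C \in \N$ such that
\begin{enumerate}
\item[(a)] $\tau_\xi(f) \leq C\, \tau_A(f)$ for every black box $f$, and
\item[(b)] $R_\xi(f, Cn) \geq R_A(f, n)$
  for every deterministic black box $f$ and every $n$.
\end{enumerate}
\end{theorem}

\subsection{The First Reward}

We use requests to make AIXI run $A$.
Its actions can be requested directly.
For its oracle questions we request an upper bound on the halting time,
and we take silence to mean that the program does not halt.
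This reading can be wrong, but a wrong answer keeps a request open,
and Theorem~\ref{thm:auction} limits the time during which requests are open.

\begin{proof}[Proof of Theorem~\ref{thm:invariance}(a)]
By storing answers we may assume that $A$ never repeats an oracle question.
We regard each internal computation of $A$ as a program
that halts iff the next call is reached.
Let $\runtime(q) \leq \infty$ be the running time of a program $q$,
and let $b(h)$ be the largest action in $h$, with $b(\epsilon) := 0$.

\emph{The request system $S_j$.}
Divide time into blocks of $2^j$ steps.
We maintain a finite list $Q$ of programs, initially empty.
At the history $h$ that starts a block, we \emph{replay} $A$ from its beginning:
\begin{enumerate}
\item An internal computation $q$ is carried out if $\runtime(q) \leq b(h)$.
  Otherwise the replay stops and $q$ is put in $Q$.
\item A question about $q \in Q$ is answered `halts' iff $\runtime(q) \leq b(h)$.
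  At a question about $q \notin Q$, the replay stops and $q$ is put in $Q$.
\item When $A$ takes an action $a$ for the $i$-th time,
  it is given the percept that followed the $i$-th occurrence of $a$ in $h$.
  If there is none, the replay stops and $a$ becomes the block's \emph{pending action}.
\end{enumerate}
Each completed call uses a different element of $Q$ or a different step of $h$,
so the replay terminates.
At a history $g$ that precedes a step of this block, an action $a$ is requested iff
\begin{itemize}
\item $b(g) < \runtime(q) \leq a$ for some $q \in Q$, or
\item $a$ is the pending action and has not yet been taken in this block.
\end{itemize}
This relation is decidable uniformly in $j$.
Fix $j$ such that Theorem~\ref{thm:auction} applies and $2^j \geq 12 j^4$.

\emph{Most blocks are clean.}
Let $n := \tau_A(f) < \infty$, and suppose that AIXI is unrewarded in $f$
throughout the blocks $1, \ldots, B$, where $B \geq 1$.
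Each block introduces at most one program or pending action,
and each of these causes at most one hit.
So there are at most $B$ hits, and at most
$B + j^4(B+1) \leq 3j^4 B$ steps start at an open history.
Call a block \emph{clean} iff one of its steps starts at a history that is not open.
At most $3j^4 B / 2^j \leq B/4$ blocks are not clean.
Counting a fictitious block $0$ as clean,
there are at least $B/2$ indices $0 \leq i < B$
such that the blocks $i$ and $i+1$ are both clean.

\emph{Clean pairs make progress.}
At the end of a clean block, its pending action (if any) has been taken, and
every halting program in $Q$ has running time at most $b$.
The next replay therefore gets only correct answers and
follows the true run of $A$ in $f$.
Up to its first reward this run consists of $2n$ events:
$n$ calls, each preceded by an internal computation.
The replay cannot complete the last of them, since AIXI is unrewarded.
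So it stops at one of these $2n$ events.

Suppose the block it starts is also clean.
If the event was an internal computation, it halts, and $b$ now bounds its running time.
If it was a question, the program is now in $Q$.
If it was an action, the missing percept is now in the history.
As $b$, $Q$, and the history only grow,
every later replay after a clean block stops at a strictly later event,
and the event just passed was not the last one.
Hence $B/2 < 2n$, which shows $\tau_\xi(f) \leq 2^{j+2} n$.
\end{proof}

\subsection{Further Rewards}

Once AIXI has been rewarded, a dogma can take hold again.
In a deterministic box this costs only a constant factor,
because AIXI always has the option to repeat its success.

\begin{lemma}[Rewards Keep Coming]\label{lem:keep}
Let AIXI be myopic or blind.
For every universal mixture $\xi$ there is a $C'$ such that
for all deterministic boxes $f$ and all $n$,
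the number $N$ of positive rewards in AIXI's first $n$ steps satisfies
$n \leq C'(\tau_\xi(f) + N)$.
\end{lemma}
\begin{proof}
We may assume $n \geq \tau := \tau_\xi(f)$.
We first bound the value from below
(\citealp[Sec.~4]{LHG11}, note a similar bound for prediction).
For a history $g$ whose first rewarded step is $a^\circ e^\circ$,
let $g^-$ be $g$ with all trailing repetitions of that step removed,
keeping the first rewarded step itself.
Put $\rho(g) := 0$ if some later $a^\circ$ in $g$ is answered by
a percept other than $e^\circ$, and $\rho(g) := \xi(g^-)$ otherwise.
On unrewarded histories put $\rho := \xi$.
This is an environment:
repeating $a^\circ$ passes all mass on to $e^\circ$, and for other actions
$\sum_e \xi(gae) \leq \xi(g) \leq \xi(g^-)$.
If $h$ arises in a deterministic box and contains a reward, then
$\rho(h a^\circ e^\circ) \geq \xi(h)$.
By \eqref{eq:dominance} and \eqref{eq:bellman},
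there is a rational $c \in (0,1)$, independent of $f$, with
\begin{equation}\label{eq:value-floor}
W(h) ~\geq~ c\, \xi(h) \quad\text{for all such } h.
\end{equation}

\emph{Myopic case.}
Let $u(h)$ and $v(h)$ count the unrewarded and the rewarded steps of $h$
after its first reward (both are $0$ if there is none),
and put $F(h) := (1 + c/2)^{u(h)} 2^{-v(h)} \xi(h)$.
After the first reward, AIXI's action has $p := m(ha)/\xi(h) \geq c$
by \eqref{eq:value-floor}, so
\[
\sum_e F(hae) ~\leq~ \big( (1 + \tfrac{c}{2})(1-p) + \tfrac{p}{2} \big) F(h) ~\leq~ F(h).
\]
Hence AIXI's histories in $f$ are $F$-balanced.
By Lemma~\ref{lem:trimming} and \eqref{eq:dominance},
$F/\xi$ is bounded on them by a constant independent of $f$.
Thus $u = O(v+1)$, and the claim follows from $n = \tau + u + v$ and $N = v+1$.

\emph{Blind case.}
Choose $k \geq 1$ with $\gamma^k \leq c/2$, and
a rational $p \in (0,1)$ with $(1-p)^{2k} \geq 1 - c/2$.
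Suppose that $k$ unrewarded steps after time $\tau$ lead from $h$ to $h'$.
Applying \eqref{eq:bellman} $k$ times gives
$c\,\xi(h) \leq W(h) \leq \xi(h) - \xi(h') + \gamma^k \xi(h)$,
so $\xi(h') \leq (1-p)^{2k} \xi(h)$.
Between the times $\tau$ and $n$ there are at least $(n-\tau)/k - 1 - N$
disjoint stretches of this kind.
On the other hand, $\xi$ gives some weight $w$ to the environment that
independently returns reward $0$ with probability $1-p$ and
each other reward with probability $p/|\Rew|$.
For AIXI's history $h_n$ of length $n$ we obtain
\[
w (1-p)^n (p/|\Rew|)^N ~\leq~ \xi(h_n) ~\leq~ (1-p)^{2(n-\tau) - 2k(N+1)}.
\]
Taking logarithms yields $n \leq 2\tau + O(N+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:invariance}(b)]
If $R_A(f,n) > 0$, then $\tau_\xi(f) \leq C_a n$, where $C_a$ is the constant from (a).
Let $C \geq C'(C_a + 1/r_{\min})$.
By Lemma~\ref{lem:keep}, AIXI is rewarded at least $n/r_{\min}$ times in $Cn$ steps.
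So $R_\xi(f,Cn) \geq n \geq R_A(f,n)$.
\end{proof}

\subsection{Consequences}

Every deterministic query algorithm now gives a bound for every myopic AIXI.
If wrong guesses of a number $x \geq 2$ are answered by `higher' or `lower',
AIXI finds $x$ in $O(\log x)$ steps.
If actions encode membership and equivalence queries about a regular language,
and a correct automaton is rewarded, AIXI succeeds in time polynomial in
the number of states and the length of the counterexamples,
because the algorithm of \citet{Angluin87} does.
Since (a) holds for each box separately, in any stochastic bandit
a myopic or blind AIXI satisfies
$\Pr(\tau_\xi \leq Cn) \geq \Pr(\tau_A \leq n)$ for all $n$.

We can also compare different AIXIs with each other.
For a set $\mathcal{F}$ of boxes let
$D(\mathcal{F}) := \min_\pi \max_{f \in \mathcal{F}} \tau_\pi(f)$,
where $\pi$ ranges over all policies, computable or not.
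A \emph{problem family} is a sequence
$\mathcal{F}_1 \subseteq \mathcal{F}_2 \subseteq \ldots$
of finite nonempty sets of deterministic boxes with $D(\mathcal{F}_n) \to \infty$,
where each box rewards some action and equals $e^0$ outside a finite table,
and the list of tables for $\mathcal{F}_n$ is computable from $n$.

\begin{corollary}[Worst-Case Time is Machine Independent]\label{cor:minimax}
Let AIXI be myopic or blind.
For every problem family and every universal mixture $\xi$,
\[
\max_{f \in \mathcal{F}_n} \tau_\xi(f) = \Theta\big( D(\mathcal{F}_n) \big).
\]
In particular, changing the UTM changes the left side by at most a constant factor.
\end{corollary}
\begin{proof}
The lower bound holds for every policy.
Actions outside all tables are useless, so $D(\mathcal{F}_n)$ and an optimal
decision tree can be computed from $n$.
In phase $k = 0, 1, \ldots$, let $A$ find the largest $n$ with
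$D(\mathcal{F}_n) \leq 2^k$, if there is one,
and follow its tree for at most $2^k$ steps or until an unforeseen percept.
As the sets are nested, $\tau_A \leq 4D(\mathcal{F}_n)$ on $\mathcal{F}_n$.
Apply Theorem~\ref{thm:invariance}.
\end{proof}

Unlike Pareto optimality, the property in Theorem~\ref{thm:invariance}
is not shared by all policies. No computable policy comes close to it.

\begin{corollary}[AIXI Beats Computable Policies]\label{cor:omega}
There are needles $f_{x_1}, f_{x_2}, \ldots$ such that
$\tau_\xi(f_{x_n}) = O(n)$ for every myopic or blind AIXI, while
$\tau_\pi(f_{x_n}) \geq 2^{n/2 - O(1)}$ for every computable policy $\pi$.
\end{corollary}
\begin{proof}
The halting probability $\Omega$ is lower semicomputable, and its first $n$ bits
have prefix complexity at least $n - O(1)$~\citep{Chaitin75}.
Let $x_n$ be the number written in binary as $1$ followed by these bits.
Each further bit costs one oracle question of the form `$\Omega > q$?'.
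So an oracle algorithm takes the action $x_n$ at step $2n$,
and Theorem~\ref{thm:invariance} applies.
If a computable policy finds $x_n$ at step $t$,
then $x_n$ is computable from $t$, so $n \leq 2\log_2 t + O(1)$.
\end{proof}

\begin{remark}[Finite Action Sets]\label{rem:finite}
Large actions were needed only to report halting times.
If $A$ asks no oracle questions and its internal computations always terminate,
we can omit $Q$ and $b$.
The proofs then use lower bounds on the value only for
actions of $A$ and for the repetition of a rewarded action.
So Theorem~\ref{thm:invariance} also holds for such $A$ when AIXI is restricted to
a finite action set containing the actions that $A$ takes in $f$.
The constant does not depend on this set.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Worst and Best Universal Priors}
\label{sec:worst}

In this section AIXI is myopic.
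Both constructions start from an arbitrary universal mixture $\xi$,
to which $W$ and $m$ refer, and produce a new mixture $\xi'$.

\subsection{The Worst Prior}

\begin{theorem}[Worst Prior]\label{thm:worst}
Let $\gamma = 0$ and let $\Obs$ be finite.
There are a universal mixture $\xi'$ and an oracle algorithm $A$ such that
$\tau_{\xi'}(f) = \Theta(\tau_A(f))$ uniformly over all black boxes $f$.
Consequently, for every universal mixture $\xi''$ there is a $C$ with
$\tau_{\xi''}(f) \leq C\, \tau_{\xi'}(f)$ for all $f$.
\end{theorem}

So in this setting, any bound on the time to the first reward
that holds for all priors up to a constant factor
follows from Theorem~\ref{thm:invariance}.
To prove it, we give a bonus to the first action found at each scale of value.
AIXI's choice is then determined by the largest occupied scale,
which an oracle can track cheaply.

\begin{proof}
For unrewarded $h$ and $k \in \N$, let $a_k(h)$ be the first action that
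a fixed enumeration shows to satisfy $W(ha) > 2^{-k}$, if there is one.
Let $\ell(ha) := \max\{ 2^{-k} \mid a_k(h) = a \}$, with $\max \emptyset := 0$.
This is lower semicomputable and at most $m(ha)$, so it is a promise scheme.
Take $\rho$ from Lemma~\ref{lem:promises} and put $\xi' := (\xi + 8\rho)/9$,
so that $9W_{\xi'}(ha) = W(ha) + 8\ell(ha)$.

Let $k = k(h)$ be least with $W(h) > 2^{-k}$; then $W(h) \leq 2 \cdot 2^{-k}$.
The action $a_k(h)$ has $9W_{\xi'} > 9 \cdot 2^{-k}$.
Every other action has $\ell \leq 2^{-k-1}$, hence $9W_{\xi'} \leq 6 \cdot 2^{-k}$.
So AIXI with $\xi'$ takes $a_{k(h)}(h)$, which is computable from $h$ and $k(h)$.

Since $\E$ is finite, $\ell'(haea') := m(ha)/|\E|$,
with $\ell' := 0$ at the empty history, is also a promise scheme.
By Lemma~\ref{lem:promises} and \eqref{eq:dominance}, there is a $d \in \N$ with
$W(hae) \geq 2^{-d} W(ha)$ for all unrewarded $hae$.
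For $a = a_{k(h)}(h)$ this gives $k(hae) \leq k(h) + d$.

The algorithm $A$ stores $k(\epsilon)$ and takes the same actions as AIXI
until the first reward.
It finds $k(hae)$ by counting down from $k(h) + d$,
asking at each value $k$ whether $W(hae) > 2^{-k+1}$.
This is a halting question, and $k(h) + d - k(hae) + 1$ of them suffice.
The sum telescopes, so $t$ actions need at most $k(\epsilon) + (d+1)t$ questions.
Hence $\tau_A = O(\tau_{\xi'})$.
The remaining claims follow from Theorem~\ref{thm:invariance}.
\end{proof}

\subsection{Lucky Priors}

Can we replace the algorithm in Theorem~\ref{thm:invariance} by another AIXI?
We cannot, because a prior may have the solutions to particular problems built in.

\begin{theorem}[Lucky Prior]\label{thm:lucky}
Let $\gamma = 0$ and let $\pi$ be a limit-computable policy.
There are a universal mixture $\xi'$ and needles $f_{x_n}$, $n = 1, 2, 4, \ldots$,
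with $\tau_{\xi'}(f_{x_n}) \leq 10n$ and $\tau_\pi(f_{x_n}) \geq 2^n$.
\end{theorem}

Thus no limit-computable AIXI is best.
The AIXI of Theorem~\ref{thm:worst} is limit computable on unrewarded histories,
so two AIXIs can be exponentially far apart on single instances.
In the proof the prior makes AIXI spell out $x_n$ bit by bit.
An error-correcting code absorbs the steps that other environments win.

\begin{proof}
We consider only histories in which every percept is $e^0$;
the promise scheme below vanishes on all others.
Let $x_n < 2^n$ be the least number that is not among
the first $2^n - 1$ actions of $\pi$ on these percepts.
Then $\tau_\pi(f_{x_n}) \geq 2^n$, and $n \mapsto x_n$ is limit computable.

A Hamming ball of radius $0.8n$ in $\{0,1\}^{4n}$ has at most $2^{3n}$ points.
So the greedy (Gilbert--Varshamov) construction gives a computable code for
the numbers below $2^n$ with length $4n$ that corrects $0.4n$ errors.
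Divide time into phases $n = 1, 2, 4, \ldots$,
each with $4n$ \emph{spelling steps} followed by $n$ \emph{guessing steps}.
The \emph{intended action} at the $i$-th spelling step is
the $i$-th bit of the codeword of $x_n$.
At a guessing step it is the number decoded from the actions actually taken
in the spelling steps of this phase, reading nonzero actions as $1$.

For each spelling step there are uniformly lower semicomputable
$\lambda_0, \lambda_1 \in [0,1]$ such that the intended bit has the strictly larger one.
Indeed, take computable guesses that converge to this bit, and
whenever the guess is $b$ after $i$ changes, raise $\lambda_b$ to $1 - 2^{-i-1}$.

Let $\varepsilon := 2^{-100}$, $y(\epsilon) := \frac12$, and
$y(hae^0) := \frac12 (y(h) + m(ha))$.
Then $y \leq 1$, and the values of $y$ sum to at most $2$ along any history.
At a guessing step put $\ell(ha) := y(h)$ for the intended action.
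At a spelling step put, for $b \in \{0,1\}$ and $\bar b := 1 - b$,
\[
\ell(hb) := (1 + \lambda_b) y(h) + \min\{ \varepsilon W(h\bar b),\, y(h) \}.
\]
Put $\ell := 0$ otherwise.
As $\ell \leq 3y$, the function $\ell/6$ is a promise scheme.
With its environment $\rho$, let $\xi' := (\varepsilon\xi + 6\rho)/7$.
AIXI with $\xi'$ maximizes $\varepsilon W(ha) + \ell(ha)$.

We claim that $\varepsilon W(ha) \geq y(h)$ whenever it takes an unintended action $a$.
This is clear if $\ell(ha) = 0$, because the intended action has $\ell \geq y(h)$.
Otherwise $a = \bar b$ for the intended bit $b$.
Comparing the two values gives
\[
\varepsilon W(h\bar b) - \min\{ \varepsilon W(h\bar b), y(h) \}
~\geq~ (\lambda_b - \lambda_{\bar b}) y(h) ~>~ 0,
\]
which proves the claim.
Since $m \geq W$, an unintended step multiplies $y$ by at least $1/(2\varepsilon)$,
and any step multiplies it by at least $1/2$.
If $u$ of the first $t$ steps are unintended, then
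$2^{-t-1} \varepsilon^{-u} \leq 1$, that is, $u \leq (t+1)/100$.
Phase $n$ ends at time $10n - 5$, so it has at most $n/10$ unintended steps.
Hence the decoded number is $x_n$, and AIXI takes it at some guessing step.
\end{proof}

\begin{remark}[The Factor is Necessary]\label{rem:factor}
In the last proof, treat every step as a guessing step with intended action $0$,
and take $\varepsilon = 2^{-C}$.
AIXI then spends at most $(t+1)/C$ of its first $t$ unrewarded steps on other actions.
So one of the needles $f_1, \ldots, f_N$ takes it at least $CN - 1$ steps,
while counting upwards from $1$ takes at most $N$.
The factor in Theorem~\ref{thm:invariance} cannot be replaced by an additive constant.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Planning Through Observations}
\label{sec:planning}

An AIXI that is neither myopic nor blind can value an action
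for a reward that would follow a different observation.
We show that a prior can renew this kind of hope forever.

\begin{theorem}[Hopeful Prior]\label{thm:hope}
Let $\gamma > 0$ and $\Obs = \N$.
There are a universal mixture $\xi'$ and a deterministic black box $f$
with $f(0) = e^1$ and $\tau_{\xi'}(f) = \infty$.
\end{theorem}

Truncating $f$ gives computable boxes in which action $0$ pays and
$\tau_{\xi'}$ is arbitrarily large.
So Theorem~\ref{thm:invariance} fails here even for computable boxes.
The proof builds a path of observations and abandons branches as $\xi$ invests in them.
A reward is attached to abandoned branches afterwards.
This reuses their mass, since the reward belongs to a different action.

\begin{proof}
Fix a universal mixture $\xi$.
Identify a string $\sigma \in \N^*$, called a node, with the unrewarded history that has
the actions $1, 2, \ldots, |\sigma|$ and the observations $\sigma$.
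Let $u_s(\sigma) \uparrow \xi(\sigma)$ be computable nonnegative rational approximations
with finite support such that
$p_s(\sigma) := \sum_i u_s(\sigma i) \leq u_s(\sigma)$.

\emph{The construction.}
We maintain a finite path from the root and enumerate a set of \emph{marked} nodes.
When a node $\sigma$ joins the path, it is \emph{visited}:
it receives a grant $\phi(\sigma) > 0$,
its level is set to $L(\sigma) := \phi(\sigma)$, and its child $\sigma 0$ is marked.
The root is visited first, with grant $1$.
At stage $s$ we find the first node $\sigma$ on the path, if any,
that meets one of the following conditions, and apply the first rule that fits.
\begin{itemize}
\item[(D)] If $u_s(\sigma) > \phi(\sigma) + p_s(\sigma)$,
  drop $\sigma$ and its descendants from the path.
\item[(M)] If $p_s(\sigma) > 2L(\sigma)$, set $L(\sigma) := p_s(\sigma)$,
  mark all children of $\sigma$ with $u_s > 0$,
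  and drop the proper descendants of $\sigma$ from the path.
\end{itemize}
Then we extend the path at its last node $\sigma$ by an unmarked child
that has never been visited.
Its grant is $2^{-k-2}\phi(\sigma)$,
where $k$ is the number of times (M) has been applied to $\sigma$.

\emph{The path converges.}
The root is never dropped.
Suppose $\sigma$ stays on the path forever and
the rules are applied to its proper ancestors only finitely often.
Each application of (M) to $\sigma$ at least doubles $L(\sigma) \leq 1$,
so there are finitely many.
Afterwards all new children of $\sigma$ get the same grant.
A child dropped by (D) has $\xi$-mass above its grant, so only finitely many are dropped.
Hence one child stays forever.
It is never marked, because (M) would drop it.
By induction we get an infinite unmarked path $o_1 o_2 \ldots$
Each of its nodes $\sigma$ eventually meets neither condition, so with the final level,
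\begin{equation}\label{eq:level}
\xi(\sigma) ~\leq~ \phi(\sigma) + 2L(\sigma) ~\leq~ 3L(\sigma).
\end{equation}

\emph{The grants are summable.}
For a node $\sigma$ visited by stage $s$, let $\Phi_s(\sigma)$ be the sum of the grants
given to $\sigma$ and its descendants up to that stage.
We claim $\Phi_s(\sigma) \leq 2\phi(\sigma) + 2p_s(\sigma)$,
by induction on the height of the tree of these nodes.
A child $\sigma'$ to which (D) was applied at stage $s' \leq s$ has
\[
\Phi_s(\sigma') = \Phi_{s'}(\sigma')
\leq 2\phi(\sigma') + 2p_{s'}(\sigma') < 2u_{s'}(\sigma') \leq 2u_s(\sigma').
\]
Every other visited child has $\Phi_s(\sigma') \leq 2\phi(\sigma') + 2u_s(\sigma')$.
There is at most one such child for each value of $k$,
so their grants sum to at most $\phi(\sigma)/2$.
Adding up proves the claim. In particular, all grants sum to at most $4$.

\emph{The prior.}
Let $\lambda(\sigma)$ be $\xi(\sigma)$ plus the sum of $\phi(\sigma')$ over
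all visited $\sigma'$ such that $\sigma$ is a prefix of $\sigma' 0$.
Then $\lambda$ is lower semicomputable,
$\sum_i \lambda(\sigma i) \leq \lambda(\sigma)$, and $\lambda \leq 5$.
Define the environment $\rho$ by $\rho(\sigma) := \lambda(\sigma)/5$ on nodes.
At a marked node, action $0$ yields $e^1$ with the whole mass $\rho(\sigma)$.
All other histories get mass $0$.
Let $\xi' := \varepsilon\xi + \rho/2$ for a positive rational
$\varepsilon < \gamma(1-\gamma)/30$.

Let $\sigma$ lie on the infinite path.
Its marked children have total $\lambda$-mass at least $L(\sigma)$:
use the child $\sigma 0$ if (M) was never applied to $\sigma$,
and the last application of (M) otherwise.
By \eqref{eq:bellman} and \eqref{eq:level}, the action $|\sigma| + 1$ has
\[
W_{\xi'} ~\geq~ \gamma(1-\gamma) L(\sigma)/10 ~>~ \varepsilon\xi(\sigma).
\]
Since $\sigma$ is unmarked, $\rho$ vanishes after every other action,
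which therefore has $W_{\xi'} \leq \varepsilon\xi(\sigma)$.
In the box with $f(0) := e^1$ and $f(t) := (o_t, 0)$ for $t \geq 1$,
AIXI takes the actions $1, 2, 3, \ldots$ forever.
\end{proof}

This requires complex observations.
Let $K(f)$ be the least prefix complexity of a program for the box $f$.
The slowdown is at most linear in $K(f)$, apart from a logarithmic factor.

\begin{proposition}[Hope Costs Complexity]\label{prop:general}
Let $\gamma$ and $\Obs$ be arbitrary.
For every universal mixture $\xi$ and every algorithm $A$
that asks no oracle questions, there is a $C$ such that
for all computable black boxes $f$ with $n := \tau_A(f) < \infty$,
\[
\tau_\xi(f) ~\leq~ C\, (K(f)+1)\, n \log_2^2(n+1).
\]
\end{proposition}
\begin{proof}
Replay $A$ on the percepts recorded in $h$, as in Section~\ref{sec:invariance},
but without time limits.
If the replay stops at its $i$-th call, the action $a$, for lack of a percept, put
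$\ell(ha) := c\,\xi(h) / (i \log_2^2(i+1))$. Put $\ell := 0$ otherwise.
For fixed $i$, the histories at which a policy accepts this promise are prefix free.
So $\ell$ is a promise scheme for small rational $c > 0$.

Let $h_0, \ldots, h_T$ be AIXI's first histories in $f$, all unrewarded,
and let $V_t := W(h_t)/\xi(h_t)$.
On each of them the replay stops at some $i \leq n$.
Hence $V_t \geq \delta / (n \log_2^2(n+1))$ for a $\delta > 0$ independent of $f$.
By \eqref{eq:bellman},
$W(h_t) \leq \xi(h_t) - \xi(h_{t+1}) + \gamma W(h_{t+1})$, and so
$V_t \leq \ln(\xi(h_t)/\xi(h_{t+1})) + \gamma V_{t+1}$.
Summing gives $(1-\gamma) \sum_{t<T} V_t \leq 1 - \ln \xi(h_T)$.
Finally $\xi(h_T) \geq 2^{-K(f) - O(1)}$, because $\xi$ dominates
the complexity-weighted mixture of all partial computable boxes.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}
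\label{sec:discussion}

\subsection{Summary}

A bad prior can waste all but a small share of AIXI's time (Remark~\ref{rem:factor}).
For a myopic or blind AIXI that has not yet been rewarded,
it cannot make this share tend to zero.
In a black box the remaining share suffices to run any deterministic algorithm.
The right model for an invariance theorem is therefore universal search,
with its constant factor in time, rather than prediction with its additive constant.
Table~\ref{tab:results} lists the bounds.

\begin{table}[t]
\centering\small
\begin{tabular}{lp{0.62\textwidth}}
AIXI & Time to the first reward, if an algorithm needs $n$ steps \\
\hline
Myopic & $O(n)$ for every prior, even against oracle algorithms
  (Theorem~\ref{thm:invariance});
  the strongest such bound if $\Obs$ is finite (Theorem~\ref{thm:worst}) \\
Blind & $O(n)$ for every prior, even against oracle algorithms
  (Theorem~\ref{thm:invariance}) \\
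$\gamma > 0$, $\Obs = \N$ & no bound in terms of $n$ for some priors
  (Theorem~\ref{thm:hope});
  $O(K(f)\, n \log^2 n)$ in computable boxes, without the oracle
  (Proposition~\ref{prop:general})
\end{tabular}
\caption{Bounds for black boxes.
The hidden constants depend on the prior and the algorithm, but not on the box.}
\label{tab:results}
\end{table}

\subsection{Natural Universal Turing Machines}

\citet{LH15} asked which UTMs should count as natural.
For the guarantees of Section~\ref{sec:invariance} no answer is needed,
since the machines behind their dogmatic priors satisfy them too.
Search performance does not single out a machine from above either:
a limit-computable myopic AIXI can always be beaten by another prior
on some problems (Theorem~\ref{thm:lucky}).
The UTM still determines the constants.
Ours are enormous, and we have not tried to optimize them.

\subsection{Optimality of General Reinforcement Learners}

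Being within a constant factor of every oracle algorithm in every black box
is an optimality criterion that mentions no UTM.
It constrains behavior at finite times and excludes all computable policies.
Myopic and blind AIXIs meet it without any added exploration.

Its scope is narrower than general reinforcement learning.
Some restriction is unavoidable:
if the first action can decide between heaven and hell,
every deterministic agent loses to a constant policy somewhere.
But our proof also uses that unrelated actions do not disturb a trial,
so it does not cover plans that must be carried out over several consecutive steps.
We also leave open the total reward in stochastic boxes, and
whether Theorem~\ref{thm:hope} holds with two observations.
The broadest remaining question is this:
\emph{for which environments with memory, and for which horizons,
is AIXI's speed independent of the UTM?}

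%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix

\section{List of Notation}
\label{app:notation}

\begin{tabular}{lp{0.72\textwidth}}
$\Obs, \Rew, \E$ & the sets of observations, rewards, and percepts \\
$e^0, e^1$ & the percepts with observation $0$ and reward $0$ or $1$ \\
$h, g, \epsilon$ & two histories, and the empty history \\
$\gamma$ & the discount factor \\
$\nu, \rho$ & environments \\
$\xi, \xi', \xi''$ & universal mixtures \\
$W_\nu, W$ & the optimal value multiplied by $\nu(h)$; $W = W_\xi$ \\
$m(ha)$ & the mass $\xi$ puts on a positive reward directly after $ha$ \\
$\ell$ & a promise scheme \\
$S_j$ & a request system \\
$f, f_x$ & a black box, and the needle at $x$ \\
$A$ & an oracle algorithm \\
$\tau_A(f)$ & the step of the first positive reward \\
$R_A(f,n)$ & the total reward in the first $n$ steps \\
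$D(\mathcal{F})$ & the optimal worst-case time for the boxes in $\mathcal{F}$
\end{tabular}

\section{Additional Material}
\label{app:additional}

\begin{lemma}[Optimal Actions Exist]\label{lem:existence}
For every universal mixture $\xi$ and every history $h$,
some action maximizes $W_\xi(ha)$.
\end{lemma}
\begin{proof}
From an index $i$ we can compute a rational $0 < \delta \leq w_i$ and
an index of the environment $\zeta := \xi - \delta\nu_i$.
Enumerate a set $S$ of actions as follows:
for each integer $k \geq -1$, include the first action found with
$W_\zeta(ha) > k\delta/2$, if there is one.
The set $S$ is finite, and it contains an action $a^*$ with
$W_\zeta(ha^*) \geq W_\zeta(h) - \delta/2$.
Consider the environment that produces the percepts of $h$ with certainty,
then returns $e^1$ forever if the next action lies in $S$, and stops otherwise.
Its index is computable from $i$.
By Kleene's recursion theorem we can choose $i$ such that this environment is $\nu_i$.
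Then $W_\xi(ha) = W_\zeta(ha) + \delta$ for $a \in S$,
and $W_\xi(ha) = W_\zeta(ha)$ for $a \notin S$.
So $a^*$ is better than every action outside $S$,
and the best action in the finite set $S$ is optimal.
\end{proof}

\end{document}
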